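# Which Sorted Portfolios Are Optimal? A Converse for the Quintile Portfolio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou and Palomar derived the quintile portfolio and its inverse-volatility version from worst-case optimization over an $\ell_1$-ball. We ask the converse question. Which rules that hold the top-ranked assets, with weights determined by the selected set, solve one fixed problem for almost every vector of estimated returns? The problem may have any uncertainty set, risk term, and constraints that do not depend on that vector. We answer this for fully invested long-only rules on $N\ge3$ assets with a continuous breakpoint, assuming that a new holding dilutes the others and that the weights satisfy a nondegeneracy condition. Apart from two trivial rules, exactly one family exists: the $\ell_1$-robust portfolio measured against a benchmark. For inverse-volatility weights with no $N-1$ volatilities equal, only the rule of Zhou and Palomar remains, and its convex penalty is unique up to a constant. Holding exactly the top 20% with such weights solves no fixed problem. If no $N-2$ volatilities are equal, neither does any dollar-neutral inverse-volatility sort that always leaves an asset out, except best-minus-worst.**

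***Index Terms*—Quintile portfolio, inverse-volatility portfolio, robust portfolio design, rationalizability, water-filling.**

## I. Introduction

Since Markowitz [1], portfolio theory has derived weights from an objective. Practice often takes a shorter route: rank the assets, keep the best ones, and weight them by a simple formula. Simple rules are hard to beat [2], and several authors have looked for objectives behind them. Ranking with a cutoff solves the single-index model [3], and the $1/N$ portfolio is optimal under high model ambiguity [4].

Zhou and Palomar [5] gave such an account of the quintile portfolio. For estimated returns $\hat{\boldsymbol\mu}$ and volatilities $\hat{\boldsymbol\sigma}$, they considered

$$\underset{\mathbf w\in\Delta}{\text{maximize}}\quad \min_{\|\mathbf e\oslash\hat{\boldsymbol\sigma}\|_1\le\epsilon}(\hat{\boldsymbol\mu}+\mathbf e)^T\mathbf w=\hat{\boldsymbol\mu}^T\mathbf w-\epsilon\|\hat{\boldsymbol\sigma}\odot\mathbf w\|_\infty, \tag{1}$$

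where $\Delta=\{\mathbf w\ge\mathbf 0:\mathbf 1^T\mathbf w=1\}$, and $\odot,\oslash$ act element-wise. The solution holds the assets with $\hat\mu_i>\eta^\star$, with weights proportional to $1/\hat\sigma_i$, where $\sum_i(\hat\mu_i-\eta^\star)^+/\hat\sigma_i=\epsilon$ [5, Lemma 9]. An unweighted ball gives equal weights.

To obtain exactly 20% of the assets, however, $\epsilon$ must lie in an interval that depends on $\hat{\boldsymbol\mu}$ [5, Corollary 11]. With $\epsilon$ fixed, the number of holdings ranges from $1$ to $N$. It is natural to wonder whether a better uncertainty set or a risk term would remove this feature, and whether other weighting formulas have explanations of their own.

General tools exist for such questions. A rule maximizes a fixed quasi-linear objective exactly when it is cyclically monotone [6], [7], and Roberts' theorem [8] is the model for turning such a condition into an explicit list of rules. The closest work outside finance concerns assortments. Talluri and van Ryzin [9] gave a majorization test for when it is optimal to offer the highest-revenue products, and verified it for the multinomial logit model; see [10] for approximation guarantees. That work tests a given model and has no free set-dependent cost. We know of no classification of sorting rules, and of no converse to [5].

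In this paper, we give such a converse.

- For diluting, nowhere flat weights and a continuous breakpoint, the only nontrivial rules that solve a fixed problem form a benchmark-relative extension of (1) (Theorem 7).
- For inverse-volatility or value weights, no $N-1$ of which are equal, only (1) survives under the same continuity condition (Corollary 9).
- Equal weights are more flexible. With a continuous breakpoint and at least two holdings, the possible rules come from convex functions of $\|\mathbf w\|_\infty$ (Theorem 8).
- Two impossibility results for sufficiently unequal proportional weights, one long-only and one long-short, need no continuity (Theorems 11 and 12).

Section II defines the rules and illustrates what is at stake. Section III contains the classification. Section IV treats inverse-volatility weights, Section V discusses variations, and Section VI concludes.

## II. Sorting Rules and Their Surprising Inefficiency

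Let $N\ge3$ and write $\mathbf x=\hat{\boldsymbol\mu}$, which ranges over $\mathbb R^N$. All other inputs, including $\hat{\boldsymbol\sigma}$, are held fixed. We write $[N]=\{1,\dots,N\}$ and $a(S)=\sum_{i\in S}a_i$. The sets $S+j$ and $S-i$ have one asset added or removed, and $\mathbf u_i$ is the $i$-th unit vector.

A *weighting scheme* assigns to each nonempty $S\subseteq[N]$ a portfolio $\mathbf w^S\in\Delta$ with support exactly $S$. The main examples are the *proportional* schemes

$$w_i^S=a_i/a(S),\qquad i\in S, \tag{2}$$

with $\mathbf a>\mathbf 0$. They include equal, inverse-volatility, and value weights.

A *sorting rule* consists of a scheme and a measurable choice of a nonempty *top set* $S(\mathbf x)$, meaning that $x_i\ge x_j$ for $i\in S(\mathbf x)$ and $j\notin S(\mathbf x)$. Rules that agree almost everywhere are identified. The two *trivial* rules always hold all assets, or always hold only the best one.

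*Definition 1:* A rule is *rationalizable* if there is a penalty $c:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that for almost every $\mathbf x$ the portfolio $\mathbf w^{S(\mathbf x)}$ solves

$$\underset{\mathbf w}{\text{maximize}}\quad\mathbf x^T\mathbf w-c(\mathbf w). \tag{3}$$

The penalty need not be convex. Hence (3) covers every problem $\max_{\mathbf w\in\mathcal W}\min_{\mathbf e\in\mathcal U}(\mathbf x+\mathbf e)^T\mathbf w-g(\mathbf w)$ in which $\mathcal W$, $\mathcal U$, and $g$ do not depend on $\mathbf x$.

Call a set *used* if it is selected on a set of positive measure. For a rationalizable rule and a used set $S$, put

$$c_S=c(\mathbf w^S),\qquad f_S(\mathbf x)=\mathbf x^T\mathbf w^S-c_S,\qquad R_S=\{\mathbf x:f_S(\mathbf x)\ge f_T(\mathbf x)\text{ for all used }T\}.$$

The regions $R_S$ are full-dimensional polyhedra with disjoint interiors, and they cover $\mathbb R^N$. The rule selects $S$ almost everywhere in $R_S$. By taking limits, $S$ is a top set at *every* point of $R_S$.

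Two used sets are *neighbors* if their regions meet in dimension $N-1$, and the intersection is then their *wall*. As in any polyhedral subdivision of $\mathbb R^N$, the neighbor graph is connected, and $R_S$ is cut out by the inequalities $f_S\ge f_T$ for its neighbors $T$.

*Lemma 1:* Two penalties that rationalize the same rule differ by a constant on the used portfolios. If both are closed and convex, they differ by that constant everywhere.

*Proof:* The rule determines the walls, hence $c_S-c_T$ for neighbors, and the neighbor graph is connected. The optimal values of (3) therefore differ by a constant almost everywhere. They are convex in $\mathbf x$, so they do so everywhere. These values are the conjugates of the penalties, and a closed convex function is determined by its conjugate. ■

The next proposition gives Definition 1 an economic meaning. It is the classical cyclic monotonicity argument [6], [7], read in the spirit of Dybvig's cost-efficiency [11].

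*Proposition 2:* Let $\mathbf x$ be random, with a positive density and finite mean. A rule is rationalizable if and only if no measurable selection $S'(\mathbf x)$, sorted or not, has the same distribution as $S(\mathbf x)$ and satisfies $\mathbb E[\mathbf x^T\mathbf w^{S'(\mathbf x)}]>\mathbb E[\mathbf x^T\mathbf w^{S(\mathbf x)}]$.

*Proof:* See Appendix A. ■

Thus, if $\mathbf x$ is the conditional expected return, a rule that is not rationalizable can be beaten by holding the same portfolios equally often. This happens to the usual quintile portfolio as soon as its weights are unequal.

*Proposition 3:* A sorting rule that always holds $k$ assets, $2\le k\le N-1$, is rationalizable if and only if it weights them equally.

*Proof:* Equal weights result from maximizing $\mathbf x^T\mathbf w$ over $\Delta$ subject to $\mathbf w\le\mathbf 1/k$. Conversely, $R_S$ is the cone on which $S$ is a top set. So $S$ and $S-i+j$ have a wall in $\{x_i=x_j\}$, and $\mathbf w^S-\mathbf w^{S-i+j}$ is a multiple of $\mathbf u_i-\mathbf u_j$. An exchange therefore preserves the weights of the assets that stay, and passes the weight of $i$ to $j$. Any two $k$-sets containing an asset are linked by exchanges that keep it. Hence each asset has a single weight, and all these weights agree. ■

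As an illustration, take volatilities of 30%, 30%, and 10%, and hold the top two assets with inverse-volatility weights. Table I shows two equally likely signals. The rule earns $3.625\%$ on average. Exchanging its two portfolios earns $5.25\%$.

**TABLE I.** Expected Return in Percent (the Rule's Choice in Bold)

| Portfolio | $\mathbf x=(2,1,0)$ | $\mathbf x=(20,0,1)$ |
|---|---|---|
| $(1/2,\,1/2,\,0)$ | **1.5** | 10 |
| $(1/4,\,0,\,3/4)$ | 0.5 | **5.75** |

## III. Classifying the Sorting Rules That Solve a Problem

### A. Breakpoints and Dilution

We now let the number of holdings vary. Two assumptions are in force throughout this section.

*Assumption 1 (continuous breakpoint):* There is a continuous function $\eta$ with $x_i\ge\eta(\mathbf x)\ge x_j$ for all $i\in S(\mathbf x)$ and $j\notin S(\mathbf x)$.

Percentiles, $z$-score thresholds, and the water level $\eta^\star$ are all continuous breakpoints.

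*Assumption 2 (dilution):* $w_i^{S+j}<w_i^S$ whenever $i\in S$ and $j\notin S$.

This is a strict form of the regularity axiom for choice models [10]. Every proportional scheme satisfies it.

For $2\le m\le N-1$, call a scheme *flat at $(m,h)$* if there is a number $v$ such that $w_i^S=v$ for all $m$-sets $S\ni h$ and all $i\in S-h$. Call it *nowhere flat* if this holds for no pair $(m,h)$. The scheme (2) is nowhere flat exactly when no $N-1$ of the $a_i$ are equal.

### B. How Can the Holdings Change?

Fix a rationalizable rule, and let $l$ and $k$ be the smallest and largest sizes of a used set. By continuity, the inequalities of Assumption 1 hold on all of $R_S$. Consequently,

$$\mathbf x\in R_S\cap R_T\quad\Longrightarrow\quad x_i=\eta(\mathbf x)\ \text{ for all } i\in S\triangle T. \tag{4}$$

*Lemma 4:* Up to exchanging their names, two neighbors $S,T$ are related in one of two ways.

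1. *Swap:* $T=S-i+j$ and $f_S-f_T=w_i^S(x_i-x_j)$.
2. *Entry*, written $S\to T$: $T=S+j$ and $c_S\ge c_T$, with strict inequality if $|S|\ge2$.

*Proof:* Suppose $S\triangle T$ contains two assets $i,j$. By (4), the wall spans the hyperplane $x_i=x_j$, so $f_S-f_T$ is a multiple of $x_i-x_j$. Its coefficients are positive on $S\setminus T$ and negative on $T\setminus S$, which gives a swap.

Otherwise we may take $T=S+j$, and

$$f_S-f_T=\sum_{h\in S}(w_h^S-w_h^T)(x_h-x_j)-(c_S-c_T). \tag{5}$$

On the wall $x_h\ge x_j$, so dilution gives $c_S\ge c_T$. Equality forces $x_h=x_j$ for all $h\in S$, which on a set of dimension $N-1$ requires $|S|=1$. ■

An entry is *degenerate* if $c_S=c_T$. Otherwise its *coefficients* are

$$p_h=\frac{w_h^S-w_h^{S+j}}{c_S-c_{S+j}}>0,\qquad h\in S, \tag{6}$$

and $f_S\ge f_{S+j}$ reads $\sum_{h\in S}p_h(x_h-x_j)\ge1$. The key fact is that one entry determines all others of the same size.

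*Lemma 5:* Let $S\to S+j$ be a nondegenerate entry with $|S|=m$.

(a) Its wall is the whole set

$$W=\Big\{\mathbf x:\ \sum_{h\in S}p_h(x_h-x_j)=1,\quad x_h\ge x_j\ge x_g\ \text{ for }h\in S,\ g\notin S+j\Big\}.$$

(b) For every $g\notin S$, $S\to S+g$ is a nondegenerate entry with the same coefficients.

(c) If $m\ge2$, every $m$-set has an entry to each of its supersets of size $m+1$. The coefficient of $h$ in these entries is a number $p_{m,h}$ depending only on $m$ and $h$.

Moreover, if $k\ge3$, no entry is degenerate.

*Proof:* See Appendix B. ■

Suppose that no entry is degenerate. Since the neighbor graph is connected, there is an entry from each size $m$ with $l\le m<k$. So $p_{m,h}$ is defined when also $m\ge2$. If $l=1<k$, let $p_{1,h}$ be the common coefficient of the entries from $\{h\}$, or $0$ if there are none. Finally, set $p_{l-1,h}=0$ and $p_{k,h}=\infty$.

*Lemma 6:* Suppose no entry is degenerate. Let $T$ be used, with size $2\le m\le N-1$, and let $h\in T$. Then $p_{m-1,h}\le p_{m,h}$. If the inequality is strict, the scheme is flat at $(m,h)$.

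*Proof:* See Appendix C. ■

### C. What Can a Rule With Unequal Weights Be Solving?

*Theorem 7:* Consider a nontrivial sorting rule that satisfies Assumptions 1 and 2 and has a nowhere flat scheme. It is rationalizable if and only if there exist $\mathbf a>\mathbf 0$, $\epsilon>0$, and a positive $\mathbf q\in\Delta$ such that

$$w_i^S=q_i+\big(1-q(S)\big)\frac{a_i}{a(S)}\qquad\text{for all }S\text{ and }i\in S, \tag{7}$$

and, almost everywhere,

$$S(\mathbf x)=\{i:x_i>\eta^\star\},\qquad\text{where }\ \sum_{i=1}^Na_i(x_i-\eta^\star)^+=\epsilon. \tag{8}$$

In that case the rule solves

$$\underset{\mathbf w\in\Delta}{\text{maximize}}\quad\min_{\mathbf e\le\mathbf 0,\ \|\mathbf a\odot\mathbf e\|_1\le\epsilon}(\mathbf x+\mathbf e)^T(\mathbf w-\mathbf q). \tag{9}$$

*Proof:* For sufficiency, let $t(\mathbf w)=\max_i(w_i-q_i)/a_i$, which is nonnegative on $\Delta$. The objective of (9) equals $\mathbf x^T\mathbf w-\epsilon t(\mathbf w)-\mathbf x^T\mathbf q$. Since $0\le w_i\le q_i+t(\mathbf w)a_i$,

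$$\mathbf x^T\mathbf w=\eta^\star+\sum_i(x_i-\eta^\star)w_i\le\eta^\star+\sum_iq_i(x_i-\eta^\star)^++\epsilon t(\mathbf w).$$

The portfolio given by (7) and (8) attains equality, so it is optimal.

For necessity, nontriviality gives $k\ge2$ and $l\le N-1$. Suppose first that $k=2$, and let $T=\{h,i\}$ be used. The sets $\{h\}$ and $\{i\}$ cannot both have degenerate entries to $T$, since then $R_T\subseteq\{x_h=x_i\}$. Say $\{h\}$ does not. For $j\notin T$ and small $\delta>0$, the point $2\delta\mathbf u_h+\delta\mathbf u_j$ is outside $R_T$. By Lemma 4 and (5), the only neighbor inequality it can violate is $x_i\ge x_j$. So $T$ swaps with $\{h,j\}$ for every $j\notin T$, and the scheme is flat at $(2,h)$, a contradiction.

Hence $k\ge3$ and no entry is degenerate. The scheme is nowhere flat, so the inequality in Lemma 6 is always an equality. Taking $m=l$ rules out $l\ge2$, and taking $m=k$ rules out $k\le N-1$. Thus $l=1$ and $k=N$. By Lemma 5(c), all sets of size at least two are used. Lemma 6 then gives

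$$p_{1,h}=p_{2,h}=\dots=p_{N-1,h}=:a_h>0\qquad\text{for every }h.$$

In particular, every pair $S\to S+j$ is an entry, and (6) becomes

$$w_i^S-w_i^{S+j}=(c_S-c_{S+j})\,a_i,\qquad i\in S.$$

Put $\mathbf q=\mathbf w^{[N]}$. Adding these identities along a chain from $S$ to $[N]$ gives $w_i^S=q_i+(c_S-c_{[N]})a_i$. Summing over $i\in S$ yields (7).

Finally, let $G(s)=\sum_ia_i(x_i-s)^+$ and $\mathbf x\in R_S$. If $j$ is the best asset outside $S$, then $f_S\ge f_{S+j}$ says $G(x_j)\ge1$. If $i$ is the worst asset in $S$, then $f_S\ge f_{S-i}$ says $G(x_i)\le1$, which also holds when $|S|=1$. The solution of $G(\eta^\star)=1$ therefore separates $S$ from its complement. It equals an entry of $\mathbf x$ only on finitely many hyperplanes. This proves (8) with $\epsilon=1$. ■

The rule in Theorem 7 starts from a benchmark $\mathbf q$, drops the assets below the water level, and redistributes their weight in proportion to $\mathbf a$. Choosing $\mathbf q\propto\mathbf a$ and $a_i=1/\hat\sigma_i$ recovers (1). Choosing $\mathbf q$ to be a value-weighted index and $\mathbf a=\mathbf 1$ gives a rule not found in [5].

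The sufficiency part is a small extension of [5, Lemma 9]. Benchmark-relative robust objectives appear in [12], and (7) has the form of a Markov chain choice model [13] with identical transition rows. The new statement is that nothing else is possible.

The theorem also gives a quick test for schemes such as risk parity, when they are diluting and nowhere flat. Under (7), the incumbents give up weight in the same proportions whichever asset enters. A scheme that fails this test cannot be rationalized with any nontrivial continuous breakpoint.

### D. What Can an Equally Weighted Rule Be Solving?

Let $x_{(1)}\ge\dots\ge x_{(N)}$ be the sorted entries of $\mathbf x$, and put $G_m=\sum_{i\le m}(x_{(i)}-x_{(m+1)})$. Note that $G_m$ is nondecreasing in $m$.

*Theorem 8:* Consider an equally weighted sorting rule that has a continuous breakpoint and always holds at least two assets. It is rationalizable if and only if there are $2\le l\le k\le N$ and $\epsilon_l\ge\dots\ge\epsilon_{k-1}>0$ such that the number of holdings is the first $m\ge l$ with $m=k$ or $G_m>\epsilon_m$. In that case it maximizes $\mathbf x^T\mathbf w-\psi(\|\mathbf w\|_\infty)$ over $\Delta$, for a convex nondecreasing $\psi$ that may take the value $+\infty$.

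*Proof:* Suppose the rule is rationalizable. No singleton is used, so no entry is degenerate. By (6), the coefficients of an entry are all equal, so $p_{m,h}=1/\epsilon_m$ for $l\le m<k$. Lemma 6 shows that $\epsilon_m$ is nonincreasing. In the interior of a region of size $m$, we have $G_m>\epsilon_m$ unless $m=k$, and $G_{m-1}<\epsilon_{m-1}$ unless $m=l$. Since $G_m-\epsilon_m$ is nondecreasing, this is the stated rule.

Conversely, let $\psi$ be continuous on $[0,1/l]$, zero on $[0,1/k]$, of slope $\epsilon_m$ on $[1/(m+1),1/m]$ for $l\le m<k$, and $+\infty$ beyond $1/l$. The function $t\mapsto\max\{\mathbf x^T\mathbf w:\mathbf w\in\Delta,\ \mathbf w\le t\mathbf 1\}$ has slope $G_m$ on $[1/(m+1),1/m]$. Subtracting $\psi$ leaves a concave function that peaks at $t=1/m$ for the stated $m$. At that $t$, equal weights on the top $m$ assets are optimal. ■

The ordinary quintile portfolio is the case $l=k=N/5$. The freedom to keep the number of holdings in a band thus exists for equal weights, and the next section shows how quickly it is lost.

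## IV. From General Weights to Inverse-Volatility Weights

We now use the scheme (2) with $a_i=1/\hat\sigma_i$. The results apply equally to value weights, on reading $1/\hat\sigma_i$ as market capitalization.

### A. Long-Only Rules

*Corollary 9:* Suppose no $N-1$ volatilities are equal. A nontrivial inverse-volatility sorting rule with a continuous breakpoint is rationalizable if and only if it solves (1) for one fixed $\epsilon>0$. In that case:

1. Every closed convex penalty that rationalizes it equals $\epsilon\|\hat{\boldsymbol\sigma}\odot\mathbf w\|_\infty$ plus a constant on $\Delta$.
2. If it maximizes $\min_{\mathbf e\in\mathcal U}(\mathbf x+\mathbf e)^T\mathbf w$ over $\Delta$ for a compact convex $\mathcal U$, then for some $\kappa\in\mathbb R$,

$$\mathcal U+\mathbb R^N_+=\{\mathbf e:\|\mathbf e\oslash\hat{\boldsymbol\sigma}\|_1\le\epsilon\}+\kappa\mathbf 1+\mathbb R^N_+.$$

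*Proof:* Apply Theorem 7. For $|S|=2$, the restriction of $\mathbf w^S-\mathbf w^{S+j}$ to $S$ is proportional both to $(1/\hat\sigma_i)_{i\in S}$ and to the restriction of the vector $\mathbf a$ in (7). So these two vectors are proportional. After rescaling $\epsilon$, (8) is the selection made by (1).

Part 1 follows from Lemma 1. Applied to $\mathcal U$, it shows that $\mathcal U$ and a shifted ball give the same minimum of $\mathbf e^T\mathbf w$ for every $\mathbf w\ge\mathbf 0$. By separation, this is part 2. ■

So the ball of [5] is the only explanation, up to a common shift of all returns and favorable errors that the worst case never uses. Its swing between one asset and all assets is unavoidable even without continuity. To show this, we need a combinatorial fact.

*Lemma 10:* Let $\mathbf a>\mathbf 0$ be nonconstant on $J$. If every ordering of $J$ has an initial segment, possibly empty, with $a$-sum $A$, then $A=0$ or $A=a(J)$.

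*Proof:* Otherwise $a(P)=A$ for a nonempty $P\subsetneq J$. Choose $i\in P$ and $j\in J\setminus P$ with $a_i\ne a_j$. List $P-i$ first, then $j$, then $i$, then the rest. Each partial sum is at most $A-a_i$, equal to $A-a_i+a_j$, or at least $A+a_j$. None equals $A$. ■

*Theorem 11:* Suppose no $N-1$ volatilities are equal. Every nontrivial rationalizable inverse-volatility sorting rule uses both the full set $[N]$ and a singleton.

*Proof:* Fix $i$, and let $\mathbf z$ have distinct entries, which order $J=[N]-i$ in any desired way. For small $\delta>0$, let $S$ be a set whose region contains $\delta\mathbf u_i+\delta^2\mathbf z$. Then $S$ minimizes $c_S$ among used sets and, subject to that, maximizes $w_i^S$. It is also a top set, so $i\in S$ and $S-i$ is an initial segment of $J$. Since $w_i^S=a_i/a(S)$, the sum $a(S-i)$ does not depend on $\mathbf z$. Lemma 10 gives $S=\{i\}$ or $S=[N]$.

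If $[N]$ is not used, every singleton therefore has minimal penalty. The best singleton then beats every other set almost everywhere, and the rule is trivial.

Now use the point $\delta^{-1}\mathbf u_i+\mathbf z$. The corresponding $S$ maximizes $w_i^S$ among all used sets, and again $S=\{i\}$ or $S=[N]$. If no singleton is used, then $[N]$ maximizes the weight of every asset. Any proper subset gives its members larger weights, so none is used, and the rule is trivial. ■

### B. Long-Short Rules

A *long-short sorting rule* chooses measurably a nonempty top set $L(\mathbf x)$ and a disjoint nonempty bottom set $H(\mathbf x)$. It holds $(\mathbf w^L-\mathbf w^H)/2$. Rationalizability, used pairs, and regions are defined as before.

*Theorem 12:* Suppose no $N-2$ volatilities are equal. Consider a rationalizable long-short inverse-volatility sorting rule with $L\cup H\ne[N]$ almost everywhere. Then it is long only the best asset and short only the worst.

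*Proof:* Fix $i\ne g$, and let $\mathbf z$, with distinct entries, order $J=[N]-i-g$. For small $\delta>0$, let $(L,H)$ be a pair whose region contains $\delta\mathbf u_i-\delta^2\mathbf u_g+\delta^3\mathbf z$. Among used pairs, it first minimizes the penalty, then maximizes the weight of $i$, and then minimizes the weight of $g$.

Since $i\in L$ and $g\in H$, the sums $a(L)$ and $a(H)$ do not depend on $\mathbf z$. Moreover, $L-i$ is an initial segment of $J$ and $H-g$ is a final segment. By Lemma 10, each is empty or equal to $J$. The second case would give $L\cup H=[N]$.

Thus every pair $(\{i\},\{g\})$ has minimal penalty. When $\mathbf x$ has distinct entries, best-minus-worst also has strictly the largest value of $\mathbf x^T\mathbf w$, so it is selected. ■

The long-short quintile portfolio with inverse-volatility weights is obtained in [5, Corollary 13] for radii that depend on $\hat{\boldsymbol\mu}$. Under the hypothesis of Theorem 12, no choice of uncertainty set can remove that dependence, even if the sizes of the two legs are allowed to vary.

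## V. Variations

### A. Market Exposure Constraint

Following [5, Sec. V-A], replace the budget by $\boldsymbol\beta^T\mathbf w=\beta_0$, with $\boldsymbol\beta>\mathbf 0$ and $\beta_0>0$, and rank by $x_i/\beta_i$. The substitution $\tilde w_i=\beta_iw_i/\beta_0$, $\tilde x_i=\beta_0x_i/\beta_i$ preserves $\mathbf x^T\mathbf w$. It turns weights proportional to $a_i$ into fully invested weights proportional to $a_i\beta_i$.

Taking $\mathbf a=\mathbf 1$, suppose no $N-1$ betas are equal. By Corollary 9, the equal-dollar rule of [5, Sec. V-A] with a fixed radius is then the only nontrivial rationalizable one with a continuous breakpoint.

Taking $\boldsymbol\beta=\hat{\boldsymbol\sigma}$ and $a_i=1/\hat\sigma_i$ makes the transformed weights equal. By Proposition 3, the 20% inverse-volatility portfolio therefore becomes rationalizable if one ranks by $\hat\mu_i/\hat\sigma_i$ and fixes $\hat{\boldsymbol\sigma}^T\mathbf w$ instead of $\mathbf 1^T\mathbf w$.

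### B. Discontinuous Breakpoints

Continuity cannot be dropped from Corollary 9. Take the scheme (2) with $c_S=a(S)^{-1/2}$. Let $S$ be optimal at $\mathbf x$, with value $\lambda$, and put $\theta=1/(2\sqrt{a(S)})$. By optimality and concavity of the square root, every $T\subseteq[N]$ satisfies

$$\sum_{i\in T}a_i(x_i-\lambda)\le\sqrt{a(T)}\le\sqrt{a(S)}+\theta\big(a(T)-a(S)\big),$$

with equality at $T=S$. So $S$ maximizes $\sum_{i\in T}a_i(x_i-\lambda-\theta)$ and is a top set.

The resulting rule is nontrivial: it holds all assets near $\mathbf x=\mathbf 0$, and one asset when that asset is far ahead. If it solved (1), Lemma 1 would make $a(S)^{-1/2}-\epsilon/a(S)$ constant in $S$. This is impossible, because $a(S)$ takes at least three values.

## VI. Conclusion

We have asked which sorting rules solve a fixed optimization problem. For diluting, nowhere flat weights and a continuous breakpoint, the nontrivial ones are exactly the benchmark-relative $\ell_1$-robust portfolios. Within that class, inverse-volatility weights single out the rule of Zhou and Palomar, while the fixed 20% version can be beaten by a rearrangement of its own portfolios. We have not classified rules with discontinuous breakpoints, non-diluting schemes, or flat schemes beyond Theorem 8.

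## Appendix

### A. Proof of Proposition 2

If the rule is rationalizable, take expectations in $f_{S'(\mathbf x)}(\mathbf x)\le f_{S(\mathbf x)}(\mathbf x)$. The expected penalties cancel, so $S'$ does not earn more.

Conversely, for used sets let $d(S,T)$ be the essential infimum of $\mathbf x^T(\mathbf w^S-\mathbf w^T)$ on $\{S(\mathbf x)=S\}$. Suppose a cycle of distinct sets $S_1,\dots,S_r$, with $S_{r+1}=S_1$, has negative total length. Choose reals $d_s>d(S_s,S_{s+1})$ with $\sum_sd_s<0$. Choose subsets of $\{S(\mathbf x)=S_s\}$, all of the same positive probability, on which $\mathbf x^T(\mathbf w^{S_s}-\mathbf w^{S_{s+1}})<d_s$. Selecting $S_{s+1}$ on the $s$-th subset preserves the distribution and raises the expected return.

If there is no negative cycle, all $d(S,T)$ are finite. Let $c_S$ be the shortest-path distance from $S$ to a fixed used set. Then $c_S-c_T\le d(S,T)$. These values, with $c=+\infty$ elsewhere, rationalize the rule. ■

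### B. Proof of Lemma 5

Write $T=S+j$.

(a) The wall lies in $W$, because $S$ and $T$ are both top sets on it. It has dimension $N-1$, so it meets the convex set $W^\circ$ on which all the inequalities defining $W$ are strict. At a point of the wall in $W^\circ$, only $j$ is at the breakpoint. By (4), no third region contains that point, so nearby points of $W^\circ$ also lie on the wall. The wall is thus relatively open and closed in $W^\circ$. It therefore contains $W^\circ$ and its closure $W$.

(b) Let $g\notin T$, and take positive $(y_h)_{h\in S}$ with $\sum_hp_hy_h=1$. Define $\mathbf x$ by $x_h=y_h$ on $S$, $x_j=x_g=0$, and $-1$ elsewhere. Then $\mathbf x\in W$. Raising $x_g$ preserves $f_S=f_T$ but leaves $W$, so it leaves $R_S$. Hence $\mathbf x\in R_U$ for a neighbor $U\ni g$ of $S$.

Only $j$ and $g$ are at the breakpoint, and both are outside $S$. By (4) and Lemma 4, $U=S+g$. Equation (5) at $\mathbf x$ shows that this entry is nondegenerate and that its coefficients satisfy $\sum_hp'_hy_h=1$. This holds for every admissible $\mathbf y$, so $\mathbf p'=\mathbf p$.

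(c) Let $i\in S$ and $B=S-i$, which is nonempty. Take positive $(y_h)_{h\in B}$ with $\sum_{h\in B}p_hy_h=1$. Define $\mathbf x$ by $x_h=y_h$ on $B$, $x_i=x_j=0$, and $-1$ elsewhere. Then $\mathbf x\in W$. Lower $x_i$ while raising the entries in $B$ so as to preserve $f_S=f_T$. This leaves $W$, and hence $R_T$. So $\mathbf x\in R_U$ for a neighbor $U\ne S$ of $T$.

Only $i$ and $j$ are at the breakpoint, and both are in $T$, so $U=T-i$. The entry $U\to T$ is nondegenerate because $m\ge2$. Its coefficients satisfy $\sum_{h\in B}p'_hy_h=1$ for every admissible $\mathbf y$, so they agree with $\mathbf p$ on $B$.

Together with (b), this shows that exchanging one member of an $m$-set preserves both the existence of all its entries and the coefficients of the members that stay. Any two $m$-sets are linked by exchanges that keep their common members, which proves (c).

Finally, let $k\ge3$ and suppose $\{h\}\to\{h,j\}$ is degenerate. By connectivity there is an entry from size two. By (c), $\{h,j\}\to\{h,j,g\}$ is then a nondegenerate entry for every other asset $g$. Start on the degenerate wall, where $x_h=x_j$, and raise $x_g$ as far as possible within $R_{\{h,j\}}$. The final point also lies in $R_{\{h\}}$ and in some $R_U$ with $g\in U$. By (4), $x_g=\eta(\mathbf x)=x_j=x_h$. This violates $p_{2,h}(x_h-x_g)+p_{2,j}(x_j-x_g)\ge1$. ■

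### C. Proof of Lemma 6

By Lemmas 4 and 5, $R_T$ is cut out by some of the swap inequalities $x_i\ge x_j$, with $i\in T$ and $j\notin T$, together with

$$\sum_{g\in T}p_{m,g}(x_g-x_j)\ge1\quad(j\notin T),\qquad\qquad\sum_{g\in T-i}p_{m-1,g}(x_g-x_i)\le1\quad(i\in T). \tag{10}$$

The first group is absent if $m=k$.

For the inequality, we may assume $p_{m-1,h}>0$ and $m<k$. Choose $i\in T-h$. By Lemma 5(a), the point $\mathbf u_h/p_{m-1,h}$ lies on the wall of $T-i\to T$, hence in $R_T$. The first group in (10) then gives $p_{m,h}\ge p_{m-1,h}$.

Now suppose the inequality is strict, and choose $y>0$ with $p_{m-1,h}\,y<1<p_{m,h}\,y$. For $i\in T-h$ and $j\notin T$, consider

$$\mathbf x=y\,\mathbf u_h+\delta\Big(\mathbf u_j+\sum_{g\in T-h-i}\mathbf u_g\Big).$$

All inequalities in (10) are strict at $\delta=0$, so they hold for small $\delta>0$. Among the possible swap inequalities, only $x_i\ge x_j$ fails. But $\mathbf x\notin R_T$, because $T$ is not a top set. Hence $T$ and $T-i+j$ are neighbors.

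The set $T-i+j$ is used and contains $h$, so the argument can be repeated. All $m$-sets containing $h$ are therefore used, and every exchange that keeps $h$ is a swap. A swap preserves the weights of the assets that stay and passes the weight of $i$ to $j$. As in Proposition 3, all assets other than $h$ receive one common weight, so the scheme is flat at $(m,h)$. ■
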